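\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{array}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{Secretive Coded Caching from PDAs:\\ A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded caching scheme is secretive if each user decodes the file it asks for and learns nothing about the rest of the library. Meel and Rajan showed that, for $N$ independent files, every $(K,F,Z,S)$ Placement Delivery Array (PDA) gives a secretive scheme with memory $\frac{NZ}{F-Z}+1$ and rate $\frac{S}{F-Z}$. We give a short proof in which secrecy follows from decodability by counting. For a fixed library, different random choices of the server give a user different observations, and there are exactly as many choices as there are strings that decode to the requested file. The observation is therefore uniform on these strings, whatever the other files are. The proof covers all PDAs and all demands, for files made of $F-Z$ equal sub-files of at least $\log_2F$ bits each.
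\end{abstract}

\section{Introduction}
\label{sec1}
In coded caching \cite{MN}, a server with $N$ files fills the caches of $K$ users before it knows their demands, and later serves all of them with one broadcast. Ravindrakumar et al.\ \cite{PrivateCc} added the requirement that a user's cache and the broadcast together reveal nothing about the files that this user did not request. They met it by caching secret shares of the files and by masking each transmission with a key, as is done for secure delivery in \cite{STC}. The number of sub-files in their scheme, called its \emph{subpacketization level}, can be exponential in $K$. Meel and Rajan \cite{MR} extended the construction to every Placement Delivery Array (PDA) \cite{PDA}, which allows far fewer sub-files. Secretive schemes from PDAs have since been given for shared caches \cite{Shared} and for hotplug systems \cite{Hotplug}. This paper gives a simpler proof of the theorem of Meel and Rajan.

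\subsection{Earlier Proofs of Secrecy}
\label{sec1A}
The proof in \cite{MR} builds a non-perfect secret sharing scheme from a Cauchy matrix. It then argues that the cached shares leak nothing and, separately, that the transmissions whose keys the user lacks leak nothing. Fang, Liu and Kang \cite[Sec.~III]{FLKorder} treat the cache and the broadcast jointly, for a scheme on the Maddah-Ali--Niesen (MN) PDA that also hides demands and uses less memory. They single out a part of the user's observation, prove that it is uniform, and reconstruct the remaining part from it and the requested file. Both proofs sort the transmissions according to whether they serve the user.

\subsection{Contributions}
\label{sec1B}
\begin{itemize}
\item We prove secrecy by one count, applied to the whole observation of a user. No secrecy property of the shares is established or quoted. There are no separate cases for useful and other transmissions, or for cache and broadcast.
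\item We need a single property of the encoding matrix, which is the invertibility of a square Vandermonde matrix.
\item The count gives the exact distribution of the observation. It allows any $N$, repeated demands and non-uniform independent files, and it needs a field of size at least $F$, where \cite{MR} asks for $2F$.
\end{itemize}

The placement and delivery rules are those of \cite{MR}. We encode the files by the coset coding of Ozarow and Wyner \cite{OW}, which is a form of non-perfect secret sharing; a Vandermonde matrix also generates the shares in \cite{FLKorder}. Proving secrecy by showing that an observer who is told the message can recover the randomness is a classical wiretap technique, used for storage codes by Shah, Rashmi and Kumar \cite{SRK}. In caching, related entropy counts verify other linear schemes in \cite{FLKsmall}. The closest instance is a code for three users and three files in \cite{FLKthree}, where the keys span five of the seven dimensions of an observation and the requested file fills the quotient. What we add is that the dimensions match in this way for every PDA, and that the decoder supplies the match without any rank computation.

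Sections \ref{sec2} and \ref{sec3} fix the definitions and the model, and Section \ref{sec4} states the theorem. The proof is in Section \ref{sec5}. Section \ref{sec6} compares it with the earlier ones, and Section \ref{sec7} concludes.

\section{Background and Preliminaries}
\label{sec2}
We write $[n]=\{1,\ldots,n\}$, and $\Fq$ for the field with $q$ elements.

\subsection{Placement Delivery Array (PDA)}
\begin{defn}[PDA \cite{PDA}]
Let $K,F,S\geq1$ and $Z\geq0$ be integers. A $(K,F,Z,S)$ PDA is an $F\times K$ array $\mathbf{P}=(p_{j,k})$ over $\{*\}\cup[S]$ with the following properties.
\begin{itemize}
\item[C1.] Every column has exactly $Z$ stars.
\item[C2.] Every $s\in[S]$ is an entry of $\mathbf{P}$.
\item[C3.] If two different positions $(j,k)$ and $(j',k')$ hold the same integer, then $j\neq j'$, $k\neq k'$ and $p_{j,k'}=p_{j',k}=*$.
\end{itemize}
The PDA is \emph{$g$-regular} if every $s\in[S]$ occurs $g$ times.
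\end{defn}

Throughout, $L=F-Z$. Each column holds $L$ distinct integers by C1 and C3, and $L\geq1$ by C2. For $0\leq t\leq K-1$, the MN PDA is a $(t+1)$-regular PDA with $F=\binom{K}{t}$ and $Z/F=t/K$ \cite{PDA}.

\subsection{Vandermonde Matrix}
\label{sec2B}
Let $q\geq F$, and take distinct $\alpha_1,\ldots,\alpha_F\in\Fq$. Let $\mathbf{A}$ be the $L\times F$ matrix whose $j^{th}$ column is $(1,\alpha_j,\ldots,\alpha_j^{L-1})^T$. Any $L$ columns form an invertible matrix, since its determinant is a product of differences of distinct $\alpha_j$. In other words:
\begin{itemize}
\item[(V)] For every $w\in\Fq^L$, any assignment of values to $Z$ coordinates of $c\in\Fq^F$ extends to exactly one solution of $\mathbf{A}c=w$.
\end{itemize}
In particular, $\mathbf{A}c=w$ has $q^Z$ solutions.

\section{System Model}
\label{sec3}
We use the model of \cite{PrivateCc,MR}. The server has private randomness and a library $W^{[N]}=(W^1,\ldots,W^N)$ of independent files of $B$ bits each. Over a private link, it gives user $k\in[K]$ a cache content $\mathcal{Z}_k$ of $MB$ bits. The demand vector $\mathbf{d}=(d_1,\ldots,d_K)\in[N]^K$ is then announced, and the server broadcasts a message $X_{\mathbf{d}}$ of $R^s(M)B$ bits. The rate $R^s(M)$ is \emph{secretively achievable} if there is such a scheme in which, for all $k$ and $\mathbf{d}$,
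\begin{align}
H(W^{d_k}\mid \mathcal{Z}_k,X_{\mathbf{d}})&=0,\label{corr}\\
I(W^{[N]\setminus d_k};\mathcal{Z}_k,X_{\mathbf{d}})&=0.\label{secrecy}
\end{align}
Here $W^{[N]\setminus d_k}$ is the tuple of all files other than $W^{d_k}$.

\section{Main Result}
\label{sec4}
We prove Theorem 1 of \cite{MR}, together with the subpacketization level and the security against eavesdroppers that accompany it there.

\begin{thm}[Meel and Rajan]
\label{main}
Consider any $(K,F,Z,S)$ PDA and any $N$ independent files of $B=(F-Z)b$ bits, where $b$ is a positive integer with $2^b\geq F$. With memory $M=\frac{NZ}{F-Z}+1$, the rate
\begin{align}
R^s(M)=\frac{S}{F-Z}
\end{align}
is secretively achievable at subpacketization level $F-Z$. The scheme also satisfies $I(W^{[N]};X_{\mathbf{d}})=0$ for all $\mathbf{d}$.
\end{thm}
\begin{IEEEproof}
See Sections \ref{sec5A} to \ref{sec5D}.
\end{IEEEproof}

The construction in \cite{MR} needs sub-files of at least $1+\log_2F$ bits, so the theorem includes every file size allowed there. The two corollaries of \cite{MR} follow as before, under the same assumptions on the files.

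\begin{cor}
\label{cor1}
A $g$-regular PDA gives the rate $K/g$.
\end{cor}
\begin{IEEEproof}
The array has $Sg=K(F-Z)$ integer entries.
\end{IEEEproof}

\begin{cor}
The MN PDAs with $0\leq t\leq K-2$ give the pairs $(M,R^s)=\big(\frac{Nt}{K-t}+1,\frac{K}{t+1}\big)$ of \cite{PrivateCc}.
\end{cor}
\begin{IEEEproof}
Here $\frac{Z}{F-Z}=\frac{t}{K-t}$ and $g=t+1$.
\end{IEEEproof}

\section{The Scheme and Its Proof}
\label{sec5}
Put $q=2^b$ and call the elements of $\Fq$ \emph{symbols}. Split each file into $L$ symbols, so that $W^n\in\Fq^L$. The PDA $\mathbf{P}$ and the matrix $\mathbf{A}$ of Section \ref{sec2B} are public.

\subsection{Coded Caching Procedure}
\label{sec5A}
\subsubsection{File Encoding}
The server chooses vectors $C^1,\ldots,C^N\in\Fq^F$ and keys $T_1,\ldots,T_S\in\Fq$, subject only to
\begin{align}
\mathbf{A}C^n=W^n,\qquad n\in[N].\label{enc}
\end{align}
By (V), there are $q^{NZ+S}$ such choices for any given library. The server takes one uniformly at random.

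\subsubsection{Placement Phase}
User $k$ stores the symbols $C^n_j$ with $p_{j,k}=*$ and $n\in[N]$, and the keys $T_s$ of the $L$ integers $s$ in column $k$.

\subsubsection{Delivery Phase}
The server broadcasts $X_{\mathbf{d}}=(X_1,\ldots,X_S)$, where
\begin{align}
X_s=T_s+\sum_{(j,k):\,p_{j,k}=s}C^{d_k}_j.\label{tx}
\end{align}

\subsection{Rate Calculation}
A file has $L$ symbols, a cache has $NZ+L$, and the broadcast has $S$. Hence $M=\frac{NZ}{L}+1$ and $R^s(M)=\frac{S}{L}$.

\subsection{Proof of Correctness}
Fix $k$ and $\mathbf{d}$, and list the observation of user $k$ as a vector
\begin{align*}
U=(\mathcal{Z}_k,X_{\mathbf{d}})\in\Fq^{NZ+L+S}.
\end{align*}
If $p_{j,k}=*$, the user has cached $C^{d_k}_j$. If $p_{j,k}=s$, then every other position $(j',k')$ holding $s$ has $p_{j',k}=*$ by C3. So the user has cached every term of $X_s$ other than $C^{d_k}_j$, including $T_s$, and finds $C^{d_k}_j$ by subtraction. It thus knows $C^{d_k}$, and multiplies by $\mathbf{A}$ to get $W^{d_k}$.

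These steps define a linear map $D:\Fq^{NZ+L+S}\to\Fq^L$, depending only on $\mathbf{P}$, $\mathbf{A}$, $k$ and $\mathbf{d}$, such that
\begin{align}
D(U)=W^{d_k}\label{dec}
\end{align}
for every library in $(\Fq^L)^N$ and every choice of the server. This proves \eqref{corr}.

\subsection{Proof of Secrecy}
\label{sec5D}
Since \eqref{dec} holds for every library, the linear map $D$ is onto. Therefore each element of $\Fq^L$ has exactly $q^{NZ+S}$ preimages.

Fix a library $w=(w^1,\ldots,w^N)$. The server has $q^{NZ+S}$ equally likely choices, and by \eqref{dec} each gives an observation in $D^{-1}(w^{d_k})$. \emph{Different choices give different observations.} Indeed, $U$ contains $Z$ coordinates of each $C^n$, which determine $C^n$ by (V) because $w^n$ is fixed, and then $X_s$ determines $T_s$ by \eqref{tx}.

An injection between finite sets of equal size is a bijection. So, given $W^{[N]}=w$, the observation $U$ is uniform on $D^{-1}(w^{d_k})$. As $W^{d_k}$ is independent of the other files, averaging over it gives
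\begin{align*}
\Pr\big(U=u\mid W^{[N]\setminus d_k}\big)=\frac{\Pr\big(W^{d_k}=D(u)\big)}{q^{NZ+S}}.
\end{align*}
The right side does not depend on $W^{[N]\setminus d_k}$. This proves \eqref{secrecy}.

Finally, given the library and $C^1,\ldots,C^N$, the broadcast is a translate of the uniform vector $(T_1,\ldots,T_S)$, and so is uniform. Hence $I(W^{[N]};X_{\mathbf{d}})=0$, and Theorem \ref{main} is proved.\hfill$\blacksquare$

\begin{exmp}
Take $N=6$ and the $(6,4,2,4)$ PDA used in \cite{MR},
\begin{align*}
\mathbf{P}=\begin{bmatrix}
{*} & 2 & * & 3 & * & 1\\
1 & * & * & 4 & 2 & *\\
{*} & 4 & 1 & * & 3 & *\\
3 & * & 2 & * & * & 4
\end{bmatrix}.
\end{align*}
Then $M=7$ and $R^s(M)=2$. Files of $4$ bits suffice, with
\begin{align*}
\mathbf{A}=\begin{bmatrix}1&1&1&1\\0&1&\omega&\omega^2\end{bmatrix}
\end{align*}
over $\mathbb{F}_4=\{0,1,\omega,\omega^2\}$. User $1$ caches $T_1$, $T_3$ and all $C^n_1,C^n_3$. For $\mathbf{d}=(1,\ldots,6)$, it obtains $C^1_2$ and $C^1_4$ from
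\begin{align*}
X_1&=T_1+C^1_2+C^3_3+C^6_1,\\
X_3&=T_3+C^1_4+C^4_1+C^5_3.
\end{align*}
Its observation has $14+4=18$ symbols, and $4^{16}$ of the $4^{18}$ strings decode to a given value of $W^1$. The server has $(4^2)^6\cdot4^4=4^{16}$ choices. Each of those strings arises from exactly one choice, whatever $W^2,\ldots,W^6$ are.
\end{exmp}

\begin{table*}[t]
\caption{The steps used in three proofs of secrecy}
\label{comp}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.1cm}|p{4.5cm}|p{4.9cm}|p{4.2cm}|}
\hline
 & Meel and Rajan \cite{MR} & Fang, Liu and Kang \cite[Sec.~III]{FLKorder} & This paper\\
\hline\hline
Scope & Any PDA & MN PDA, with demand privacy and less memory & Any PDA\\
\hline
Matrix properties & The $F\times F$ Cauchy matrix and its $Z\times Z$ submatrices are invertible & The $F\times F$ matrix and the $Z\times Z$ submatrices of its key columns are invertible & Property (V)\\
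\hline
Cached shares & Shown to leak nothing & Shown to be uniform & No separate secrecy claim\\
\hline
Transmissions & Sorted by whether the user has the key & Sorted by whether they serve the user & Not sorted\\
\hline
Joint observation & Left implicit & One part is uniform by a block triangular map, and the other is reconstructed & One injection between sets of size $q^{NZ+S}$\\
\hline
\end{tabular}
\end{table*}

\section{Comparison with Earlier Proofs}
\label{sec6}
The memory, rate and subpacketization level are those of \cite{MR}, so Table \ref{comp} compares the proofs. The difficulty in \eqref{secrecy} is that it concerns the cache and the broadcast jointly. It is not enough that each is harmless alone: the requested file is also independent of each, yet the two together determine it.

A complete proof along the lines of \cite{MR} has three steps. It must show that the cached shares are independent of the files, that the transmissions with unknown keys stay uniform given the cache, and that the transmissions with known keys add only the requested file. The argument of \cite{FLKorder} carries out these steps for the MN PDA. Part of its length is due to its additional goals, but the three steps remain when those goals are dropped.

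Section \ref{sec5D} takes none of these steps. It shows only that a user who is told the library can recover the server's choice. The decoder, which is needed in any case, identifies a set that contains the observations, and the sizes of the cache and the broadcast show that the observations fill this set.

\section{Conclusion}
\label{sec7}
In the secretive scheme of any PDA, a user observes $NZ+S+(F-Z)$ symbols. The server's randomness accounts for $NZ+S$ of them and the requested file for the other $F-Z$, so the distribution of the observation depends on the library only through that file. For independent files with sub-files of at least $\log_2F$ bits, this count and the usual PDA decoder prove the theorem of Meel and Rajan.

\end{document}
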